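# THE SMOOTHED COMPLEXITY OF AN EXACT PENALTY ALGORITHM WITHOUT REGULARITY OR SECOND ORDER ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the work needed to reach q-quadratic convergence on a problem with $n$ variables and $m\le n$ equality constraints whose affine terms carry small Gaussian noise. We assume that the data have Lipschitz continuous second derivatives on a ball, and that the starting level set of an exact penalty function lies well inside this ball. No constraint qualification and no second order condition is assumed.

We give a randomized algorithm with a fixed penalty parameter. Except with probability $\varepsilon$, it returns a point with one of two properties. Either the SQP method converges from it q-quadratically to a regular strict local minimizer of the perturbed problem, or Newton's method converges from it q-quadratically to a nondegenerate infeasible local minimizer of the penalty function.

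If $m\le(1-c)n$ for a fixed $c>0$, the cost in real arithmetic and the condition numbers of the limit are polynomial in $n$, $1/\varepsilon$, the penalty parameter, the derivative bounds, and the inverse noise level. For general $m\le n$ the exponent is $O(\sqrt n)$.

**Key Words:** Equality Constraints, Exact Penalty, Non Regularity, Quadratic Convergence, Smoothed Analysis, SQP.

**AMS subject classification:** 65K05, 90C30, 90C55, 90C60.

## 1. Introduction

The convergence theory for

$$(EQCP)\equiv\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & h(x)=0,\end{cases}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $m\le n$, comes in two parts. A global theorem gives a stationary accumulation point. A local theorem gives q-quadratic convergence of the SQP method, provided that the constraint gradients at the limit are linearly independent (regularity) and the reduced Hessian is positive definite.

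El-Alem [9] and El Hallabi [10] sought to remove regularity from the global part, using the normal and tangential steps of Byrd and Omojokun [15]. The aim of [10] is a single algorithm with a bounded penalty parameter, global convergence without regularity, and a q-quadratic rate. Its local theorem still assumes full rank and a positive definite reduced Hessian. Nothing in the global theory leads the iterates to such a point, or bounds the time before the fast rate begins. Three lines of work bear on this gap.

The first weakens the local hypotheses. Stabilized SQP, introduced by Wright [19], does without regularity but keeps a second order condition at the limit. See Hang and Sarabi [13] for a recent account.

The second bounds the worst-case work by a power of the inverse accuracy (see Cartis, Gould and Toint [5]). Dimou and O'Neill [8] combine such bounds with a q-quadratic rate at a nondegenerate limit. Yudin and Gasnikov [21] determine the time needed to reach the fast rate for uniformly regular equations. A general bound polynomial in the number of digits is not expected. Fearnley, Goldberg, Hollender and Savani [11] showed that computing a Karush-Kuhn-Tucker point on a square to high precision is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$. Ahmadi and Zhang [1] showed that approximating a local minimizer of a quadratic program is NP-hard.

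The third is genericity. Spingarn and Rockafellar [18] proved that, for sufficiently smooth data and almost every perturbation of the linear term of $f$ and of the right-hand side, all local minimizers satisfy the local hypotheses. Quantitative forms of Sard's theorem, as in Yomdin [20], have constants exponential in $n$. This cannot be avoided in a statement about all local minimizers (Remark 2.1).

In this paper we show that an algorithm can nevertheless find a well conditioned one. We use the smoothed model of Spielman and Teng [17]. The functions $f$ and $h$ are arbitrary, and the problem to be solved is

$$\text{minimize } f(x)-v^Tx\quad\text{subject to}\quad h(x)+Bx=b, \tag{1.1}$$

where the entries of $v$, $B$ and $b$ are independent $N(0,\sigma^2)$ variables. Let $L$ bound the data and their derivatives on the unit ball, as in Section 4, and let $r$ be the penalty parameter. Our algorithm performs

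$$\Big(\frac{2nLr}{\sigma\varepsilon}\Big)^{C(\kappa+1)}\ \text{operations},\qquad \kappa\le\min\Big\{m,\ \frac{2n}{n-m},\ \sqrt{2n}\Big\}, \tag{1.2}$$

with $C$ an absolute constant. Suppose that the starting level set of the penalty function lies in the ball of radius $1/2$. Then, outside an event of probability $\varepsilon$, q-quadratic convergence starts at once from the returned point (Theorem 7.2). The limit is a regular strict local minimizer of (1.1), or a nondegenerate infeasible local minimizer of the penalty function. An alternative of the second kind is needed, since (1.1) may have no feasible point.

For $m\le(1-c)n$ the bound (1.2) is polynomial, and $2^j$ correct digits cost $O(j)$ further iterations. To our knowledge, no polynomial smoothed bound of this kind has been published for general nonconvex data, even when $m=0$. The closest results concern special structures: linear programs [17], binary programs (Beier and Vöcking [2]), low rank factorizations of semidefinite programs (Cifuentes and Moitra [6]), complex polynomial systems (Beltrán and Pardo [3], Bürgisser and Cucker [4]), and real polynomial systems with purely random coefficients (Montanari and Subag [14]).

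The algorithm places the given perturbation at a random time on a random path of perturbations, and decreases the penalty function along this path. A point with little curvature can be improved substantially after the next random change of $v$. The total expected improvement is bounded, so such points are rare. The same bound limits how far the iterates move. This leaves them too little room to follow the random changes of $b$ while staying nearly feasible and nearly singular.

The use of a path on which every problem has the law of the input comes from [3]. The acceptance rule resembles the method of following a leader perturbed by a random walk, studied by Devroye, Lugosi and Neu [7]. Lemma 6.2 is a quantitative form of a step in the proof of Sard's theorem.

Section 2 defines the points we look for. Section 3 describes the algorithm, and Section 4 states the hypotheses. Section 5 bounds the total descent. Section 6 shows that the last iterate is unlikely to be degenerate. Section 7 proves q-quadratic convergence and the main theorem, and Section 8 contains final remarks.

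## 2. Stationarity

All norms are Euclidean norms or the operator norms they induce. We write $J=J(x)=\nabla h(x)^T$, and $J^+=J^T(JJ^T)^{-1}$ when $J$ has full row rank. Except in Lemma 4.1 and Theorem 7.2, the term $Bx$ is regarded as part of $h$. The Lagrangian and the penalty function are

$$l(x,\lambda)=f(x)-v^Tx+\lambda^T(h(x)-b),\qquad \Phi(x)=f(x)-v^Tx+r\|h(x)-b\|.$$

**DEFINITION 2.1.** *Let $\omega>0$. A point $x_*$ is an $\omega$-solution if $h(x_*)=b$, all singular values of $J(x_*)$ are at least $\omega$, and there is $\lambda_*$ with $\|\lambda_*\|<r+1$ such that*

$$\nabla_xl(x_*,\lambda_*)=0,\qquad d^T\nabla_x^2l(x_*,\lambda_*)d\ge\omega\|d\|^2\quad\text{for all } d\in\ker J(x_*).$$

*It is an $\omega$-infeasible minimizer if*

$$\|h(x_*)-b\|\ge\omega,\qquad\nabla\Phi(x_*)=0,\qquad\nabla^2\Phi(x_*)\succeq\omega I.$$

An $\omega$-solution is a strict local minimizer of the constrained problem, and the penalty function with parameter $r+1$ is exact there (Han and Mangasarian [12]). At an $\omega$-infeasible minimizer, the residual $c=h(x_*)-b$ satisfies

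$$\|\nabla h(x_*)c\|=\frac{\|\nabla f(x_*)-v\|}{r}\,\|c\|. \tag{2.1}$$

For large $r$ it is therefore an approximate infeasible first order point in the sense of [10].

We use the following form of the Kantorovich theorem (see Ortega and Rheinboldt [16]).

**LEMMA 2.1.** *Let $\|\Psi'(y_0)^{-1}\|\le\beta$, and let $\Psi'$ be $K$-Lipschitz on the closed ball of radius $2\beta\|\Psi(y_0)\|$ about $y_0$. If $\beta^2K\|\Psi(y_0)\|\le1/8$, then the Newton iterates $y_j$ stay in this ball and converge to a zero $y_*$ of $\Psi$. Moreover*

$$\|y_{j+1}-y_*\|\le\beta K\|y_j-y_*\|^2,\qquad \|y_j-y_*\|\le4^{1-2^j}\|y_0-y_*\|. \tag{2.2}$$

**REMARK 2.1.** A perturbation does not make all local minimizers well conditioned. Let $m=0$, $x=(t,y_1,\dots,y_{n-1})$ with $n\ge8$, and

$$f(x)=\tfrac13t^3+t\,a(y)+\sum_jq(y_j),\qquad a(y)=\sum_j2^{-j}\psi(y_j).$$

Here $q$ has steep nondegenerate wells at $\pm1/(4\sqrt n)$, and $\psi$ equals $\pm1$ near them. With derivative bounds polynomial in $n$, we can arrange that the tilted wells stay where $\psi$ is constant whenever $\|v\|\le1/2$. For each such $v$, some choice of wells gives $0<v_1-a(y)\le2^{2-n}$. Then $t=\sqrt{v_1-a(y)}$ gives a local minimizer of $f(x)-v^Tx$ with a Hessian eigenvalue of at most $2^{2-n/2}$.

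## 3. An exact penalty algorithm along a random path

The algorithm receives $v$, $b$, $\sigma$, $r$, an integer $\kappa\in[0,m]$, and a power of two $P$. Its parameters are

$$\gamma=P^{-8},\qquad\theta=P^{-1-64\kappa},\qquad M=P^{64(\kappa+1)}, \tag{3.1}$$

$$\mu=M^{-6},\qquad\Lambda=M^{13},\qquad\delta=M^{-27},\qquad N=P^{14}\delta^{-2},\qquad\tau=1/N. \tag{3.2}$$

The tolerances for curvature, rank and feasibility are $\gamma$, $\theta$ and $\mu$. The step length is $\delta=P^7\sqrt\tau$.

**3.1. The path.** For $1\le k\le N$, let $\varphi_k$ be $\tau$ times the largest power of two that divides $k$. Choose $T$ uniformly in $\{N/4+1,\dots,N/2\}$ and set $(v_T,b_T)=(v,b)$. For $k=T,\dots,1$ set

$$v_{k-1}=\sqrt{1-\tau}\,v_k+\sigma\sqrt\tau\,\zeta_k',\qquad b_{k-1}=\sqrt{1-\varphi_k^2}\,b_k+\sigma\varphi_k\xi_k', \tag{3.3}$$

where $\zeta_k'$ and $\xi_k'$ are independent standard Gaussian vectors. We write $\Phi_k$ for the penalty function with data $(v_k,b_k)$.

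This choice of $\varphi_k$ gives $b_k$ an independent increment at every dyadic scale, while the expected length of its path grows only like $\log N$.

**3.2. The trial point.** Let a point $x$ and data $(v,b)$ be given. If $\|x\|>1/2$, there is no trial point. Otherwise we distinguish three cases.

*Case I:* $\|h(x)-b\|\ge\mu$. Set $g=\nabla\Phi(x)$, $H=\nabla^2\Phi(x)$ and $Z=\mathbb R^n$.

*Case II:* $\|h(x)-b\|<\mu$ and $JJ^T\succeq\theta^2I$. Set

$$\lambda=-(J^+)^T(\nabla f(x)-v),\qquad g=\nabla_xl(x,\lambda),\qquad H=\nabla_x^2l(x,\lambda),\qquad Z=\ker J.$$

Then $g\in Z$. If $\|\lambda\|>r+\frac12$, the trial point is

$$z=x+\delta\,J^+\lambda/\|J^+\lambda\|. \tag{3.4}$$

*Case III:* $\|h(x)-b\|<\mu$ and $J$ has a singular value smaller than $\theta$. There is no trial point.

In Case I, and in Case II with $\|\lambda\|\le r+\frac12$, we look for a unit direction $d\in Z$.

a) If $\|g\|>\Lambda\delta$, take $d=-g/\|g\|$.

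b) Otherwise, if $H-\gamma I$ is not positive definite on $Z$, take $d$ with $d^THd\le\gamma$ and $g^Td\le0$. An attempted Cholesky factorization provides it.

c) Otherwise there is no trial point, and we say that $x$ is *certified*.

In a) and b) the trial point is

$$z=x+\delta d\ \ \text{(Case I)},\qquad z=x+\delta d-J^+\big(h(x+\delta d)-h(x)\big)\ \ \text{(Case II)}. \tag{3.5}$$

The second formula is a tangential step followed by a normal correction. When $m=0$, only Case II occurs and the correction is absent.

**3.3. Definition of the algorithm.**

STEP 1. Generate $T$ and the path (3.3). Set $x_0=0$.

STEP 2. For $k=0,\dots,T-1$, compute the trial point $z_k$, if there is one, from $x_k$ and $(v_k,b_k)$. Let $x_{k+1}$ be the first point in the list $x_0,\dots,x_k,z_k$ with the least value of $\Phi_{k+1}$.

STEP 3. Return $x_T$, and test whether it is certified for the data $(v,b)$.

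We count evaluations of $f$, $h$ and their first two derivatives, real arithmetic operations, comparisons, square roots and random samples. An iteration needs $O(1)$ evaluations and $O(n^3+nN)$ other operations. For $P\ge n$ the total is $P^{O(\kappa+1)}$.

## 4. Hypotheses

Let $\mathcal B$ be the closed unit ball. Other balls and starting points are covered by scaling and translating $x$. Let $L\ge1$, $r\ge1$, $0<\sigma\le1$ and $0<\varepsilon<1$.

H.1) On $\mathcal B$, the functions $f$ and $h$ and their first and second derivatives have norm at most $L$, and the second derivatives are $L$-Lipschitz.

H.2) The entries of $v$ and $b$ are independent $N(0,\sigma^2)$ variables.

H.3) $P\ge\max\{P_0,n,L,r,1/\sigma,1/\varepsilon\}$, where $P_0$ is a sufficiently large absolute constant.

H.4) At each $x\in\mathcal B$, at most $\kappa$ singular values of $J(x)$ are smaller than $1/P$.

With $\kappa=0$, H.4 is the usual regularity assumption. With $\kappa=m$ it holds for every $h$. The next lemma shows that the perturbation $B$ in (1.1) provides H.4 with a small $\kappa$. Its proof is a covering argument of the kind used in [6].

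**LEMMA 4.1.** *Assume H.1, and let $B$ have independent $N(0,\sigma^2)$ entries. Let $k$ be the least positive integer with $k(n-m+k)\ge2n$, and set*

$$\kappa=\min\{m,k-1\},\qquad\eta=\frac{\varepsilon\sigma^2}{96Ln^2}. \tag{4.1}$$

*With probability at least $1-\varepsilon/4$, for every $x\in\mathcal B$ the matrix $J(x)+B$ has at most $\kappa$ singular values smaller than $\eta$. This $\kappa$ satisfies the inequality in (1.2).*

*Proof.* The last assertion follows from $(k-1)(n-m+k-1)<2n$. For the first we may assume $k\le m$.

Fix $x$, and suppose that $A=J(x)+B$ has $k$ singular values smaller than $2\eta$. Then $\|WA\|\le2\eta$ for some $k\times m$ matrix $W$ with orthonormal rows. Let $W_I$ be a $k\times k$ submatrix of $W$ with largest absolute determinant. By Cramer's rule, the entries of $W_I^{-1}W$ are at most one in absolute value. Hence $\|W_I^{-1}\|=\|W_I^{-1}W\|\le n$.

Each row of $W_I^{-1}WA$ is a row of $A$ indexed by $I$ plus a combination of rows indexed outside $I$. So each row indexed by $I$ lies within $2n\eta$ of the span of the other $m-k$ rows. This span has codimension at least $n-m+k$. For fixed $I$, conditionally on those other rows, the probability of this is at most

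$$(2n\eta/\sigma)^{k(n-m+k)}\le(2n\eta/\sigma)^{2n}.$$

There are at most $2^n$ sets $I$, and $\mathcal B$ has an $(\eta/L)$-net with at most $(3L/\eta)^n$ points. Singular values change by at most $\eta$ between a point and its neighbor in the net. The failure probability is therefore at most $(24Ln^2\eta/\sigma^2)^n\le\varepsilon/4$. □

We assume H.1–4 in Sections 5 and 6 and in Lemma 7.1.

## 5. Descent properties

We first show that a trial point is almost as good as the point from which it is computed.

**LEMMA 5.1.** *For any data $(v,b)$, a trial point $z$ computed from $x$ satisfies*

$$\delta\le\|z-x\|\le2\delta,\qquad\Phi(z)\le\Phi(x)+\gamma\delta^2. \tag{5.1}$$

*In particular, all iterates lie in $\mathcal B$.*

*Proof.* Consider (3.4), and write $z=x+\delta d$. The vector $d$ is orthogonal to $\ker J$, and $Jd$ is a positive multiple of $\lambda$ of norm at least $\theta$. Thus $(\nabla f(x)-v)^Td=-\|\lambda\|\,\|Jd\|$, and

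$$\Phi(z)-\Phi(x)\le-\delta(\|\lambda\|-r)\|Jd\|+P^2\delta^2\le-\tfrac12\delta\theta+P^2\delta^2<0.$$

For (3.5) we claim that $\|H\|\le\Lambda$ and

$$\Phi(z)-\Phi(x)\le\delta g^Td+\tfrac12\delta^2d^THd+\Lambda\delta^3. \tag{5.2}$$

In Case I we have $\|h-b\|\ge\mu/2$ on the ball of radius $\mu/(2P)$ about $x$. The second and third derivatives of $c\mapsto\|c\|$ have norms at most $1/\|c\|$ and $3/\|c\|^2$. By the chain rule, the norm and the Lipschitz constant of $\nabla^2\Phi$ on this ball are at most $20P^4/\mu^2\le\Lambda$. Taylor's formula gives (5.2).

In Case II, the norm and the Lipschitz constant of $\nabla_x^2l(\cdot,\lambda)$ are at most $2P^2$. Write $z=x+\delta d+u$. Since $Jd=0$,

$$\|u\|\le\frac{P\delta^2}{2\theta}\le M\delta^2\le\delta.$$

The vector $u$ is orthogonal to $d$ and to $g$, so $\delta\le\|z-x\|\le2\delta$. Moreover

$$\|h(z)-h(x)\|=\|h(z)-h(x+\delta d)-Ju\|\le2P\delta\|u\|\le2PM\delta^3.$$

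Taylor's formula for $l(\cdot,\lambda)$ now gives

$$\begin{aligned}\Phi(z)-\Phi(x)&\le l(z,\lambda)-l(x,\lambda)+(\|\lambda\|+r)\|h(z)-h(x)\|\\&\le\delta g^Td+\tfrac12\delta^2d^THd+12P^2M\delta^3,\end{aligned}$$

which implies (5.2).

In a) the right-hand side of (5.2) is negative. In b) it is at most $\frac12\gamma\delta^2+\Lambda\delta^3\le\gamma\delta^2$. □

Each transition in (3.3) is reversible with respect to $N(0,\sigma^2I)$. By H.2, we obtain the same joint law of the input, the path and $T$ in the following way. Draw $v_0$ and $b_0$ from $N(0,\sigma^2I)$, and for $k=1,\dots,N$ set

$$v_k=\sqrt{1-\tau}\,v_{k-1}+\sigma\sqrt\tau\,\zeta_k,\qquad b_k=\sqrt{1-\varphi_k^2}\,b_{k-1}+\sigma\varphi_k\xi_k, \tag{5.3}$$

with independent standard Gaussian vectors $\zeta_k$ and $\xi_k$. Then choose $T$ independently, and set $(v,b)=(v_T,b_T)$.

We use this description from now on, and for the analysis we continue STEP 2 until $x_N$ is defined. Let $\mathcal F_k$ be generated by the path up to time $k$. The points $x_k$ and $z_k$ are $\mathcal F_k$-measurable and do not depend on $T$. Define

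$$G_k=\Phi_k(x_{k-1})-\Phi_k(x_k)\ge0,\qquad e_k=\tau\|v_{k-1}\|+r\|b_k-b_{k-1}\|,\qquad U_k=G_k+2e_k.$$

**LEMMA 5.2.** *We have*

$$\sum_{k=1}^N\mathbb E\,U_k\le P^4. \tag{5.4}$$

*Moreover, for $j\le t\le N$ the variable $\Phi_t(x_j)-\Phi_t(x_t)$ is nonnegative, and*

$$\mathbb E\big[\Phi_t(x_j)-\Phi_t(x_t)\big]\le\sum_{k=j+1}^t\mathbb E\,U_k. \tag{5.5}$$

*Proof.* Let $x\in\mathcal B$ be $\mathcal F_{k-1}$-measurable. Then $\mathbb E\,\zeta_k^Tx=0$. Since $1-\sqrt{1-\tau}\le\tau$, we obtain

$$\big|\mathbb E[\Phi_k(x)-\Phi_{k-1}(x)]\big|\le\mathbb E\,e_k. \tag{5.6}$$

We also have

$$\Phi_{k-1}(x_{k-1})-\Phi_k(x_k)=G_k-\big[\Phi_k(x_{k-1})-\Phi_{k-1}(x_{k-1})\big]. \tag{5.7}$$

Summing (5.7) bounds $\mathbb E[\Phi_j(x_j)-\Phi_t(x_t)]$ by $\sum_{k=j+1}^t\mathbb E(G_k+e_k)$. Adding (5.6) with $x=x_j$, for $k=j+1,\dots,t$, gives (5.5). Nonnegativity follows from STEP 2.

Next, $\mathbb E\|v_k\|\le\sqrt n$ and $\mathbb E\|b_k-b_{k-1}\|\le\sqrt{2m}\,\varphi_k$. Because $\kappa\le P$ and $P\ge P_0$,

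$$\sum_{k=1}^N\varphi_k=1+\tfrac12\log_2N\le P^2.$$

Hence $\sum_k\mathbb E\,e_k\le2P^{7/2}$. By H.1,

$$\mathbb E[\Phi_0(x_0)-\Phi_N(x_N)]\le2L+r(L+\sqrt m)+\sqrt n\le2P^2.$$

Summing (5.7) over all $k$ gives $\sum_k\mathbb E\,G_k\le2P^2+2P^{7/2}$, and (5.4) follows. □

Every trial point uses a definite part of the total (5.4). This limits how often trial points occur.

**PROPOSITION 5.1.** *The probability that $x_T$ and $(v_T,b_T)$ produce a trial point is at most $52P^{-2}$.*

*Proof.* Let $k<N$, and suppose that $z_k$ exists. We have $\gamma\delta^2=\sqrt\tau\,\delta/P\le\sigma\sqrt\tau\,\delta$. By STEP 2, (5.1) and (5.3),

$$G_{k+1}\ge\Phi_{k+1}(x_k)-\Phi_{k+1}(z_k)\ge\sigma\sqrt\tau\big(\zeta_{k+1}^T(z_k-x_k)-\delta\big)-2e_{k+1}.$$

Since $U_{k+1}\ge0$, it follows that

$$U_{k+1}\ge\sigma\sqrt\tau\big(\zeta_{k+1}^T(z_k-x_k)-\delta\big)_+.$$

Given $\mathcal F_k$, the inner product is a centered Gaussian variable with standard deviation at least $\delta$. A standard Gaussian variable $X$ satisfies $\mathbb E(X-1)_+>1/13$. Therefore

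$$\mathbb E[U_{k+1}\mid\mathcal F_k]\ge\sigma\sqrt\tau\,\delta/13\ge P^6\tau/13$$

whenever $z_k$ exists. By (5.4), the expected number of such indices $k$ is at most $13NP^{-2}$. The index $T$ is independent of the path and uniform over $N/4$ values, which gives the result. □

## 6. Global convergence

It remains to exclude Case III, where the algorithm proposes no step. We begin by bounding the motion of the iterates. This is where we use the comparison with all earlier iterates in STEP 2.

**LEMMA 6.1.** *Let $D\le N/4$ be a power of two. Set $\rho=\sqrt{D\tau}$ and $s=D\lfloor T/D\rfloor$. Then*

$$\mathbb E\|x_T-x_{s-1}\|\le29P^5\rho. \tag{6.1}$$

*Proof.* Fix $T$, and set $j=s-1$ and $t=T+D$. Then $0\le T-D\le j<T<t\le N$. Both $\Phi_t(x_j)$ and $\Phi_t(x_T)$ are at least $\Phi_t(x_t)$. So (5.5) gives

$$\mathbb E|\Phi_t(x_j)-\Phi_t(x_T)|\le2\sum_{k=T-D+1}^{T+D}\mathbb E\,U_k. \tag{6.2}$$

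Condition on $\mathcal F_T$ and on $b_t$. The difference $\Phi_t(x_j)-\Phi_t(x_T)$ is then a constant plus $v_t^T(x_T-x_j)$. It is Gaussian with variance

$$\sigma^2\big(1-(1-\tau)^D\big)\|x_T-x_j\|^2\ge\tfrac12\sigma^2\rho^2\|x_T-x_j\|^2.$$

The mean absolute value of a Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation. So the left-hand side of (6.2) is at least $\sigma\rho\,\pi^{-1/2}\,\mathbb E\|x_T-x_j\|$.

Now average over $T$. Each index $k$ occurs in at most $2D$ of the $N/4$ sums. By (5.4), the average of the right-hand side of (6.2) is at most $16\rho^2P^4$. Since $1/\sigma\le P$ and $16\sqrt\pi<29$, we obtain (6.1). □

The next lemma is deterministic. At two nearby points where $J$ is nearly singular, it shows that the values of $h$ almost agree in the deficient direction, provided the singular values have a gap. The point is that the quadratic terms nearly cancel.

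**LEMMA 6.2.** *Let $x',x''\in\mathcal B$ and $0<\theta_-<\theta_+$. Assume that $J(x')$ has no singular value in $[\theta_-,\theta_+)$, and that $w$ is a unit vector with $\|J(x'')^Tw\|\le\theta_-$. Set*

$$a=\|x'-x''\|,\qquad\beta=\frac{\theta_-+La}{\theta_+},\qquad\Delta=h(x')-h(x'').$$

*Then*

$$2|w^T\Delta|\le\beta\|\Delta\|+2\theta_-a+\beta La^2+La^3. \tag{6.3}$$

*Proof.* Let $w'$ be the orthogonal projection of $w$ on the span of the left singular vectors of $J(x')$ with singular values below $\theta_-$. Then $\|J(x')^Tw'\|\le\theta_-$. By the gap assumption,

$$\theta_+\|w-w'\|\le\|J(x')^Tw\|\le\theta_-+La,$$

so $\|w-w'\|\le\beta$.

Let $d=x'-x''$ and $Q=h''(x'')[d,d]$. Expanding $h$ at $x''$ and at $x'$ gives

$$\Delta=J(x'')d+\tfrac12Q+E_1,\qquad\Delta=J(x')d-\tfrac12Q+E_2,$$

with $\|E_1\|\le La^3/6$ and $\|E_2\|\le2La^3/3$. Multiply the first identity by $w^T$ and the second by $w'^T$, and add. We obtain

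$$\begin{aligned}2w^T\Delta={}&(w-w')^T\Delta+w^TJ(x'')d+w'^TJ(x')d\\&+\tfrac12(w-w')^TQ+w^TE_1+w'^TE_2.\end{aligned}$$

Bounding each term gives (6.3). □

**LEMMA 6.3.** *The probability that $x_T$ is in Case III for the data $(v_T,b_T)$ is at most $31P^{-2}$.*

*Proof.* If $\kappa=0$, Case III is excluded by H.4. Let $\kappa\ge1$, and set $\theta_i=P^{-1-64i}$ for $0\le i\le\kappa$.

In Case III, one singular value of $J(x_T)$ is below $\theta_\kappa=\theta$. By H.4, at most $\kappa-1$ others are below $\theta_0$. Hence one of the $\kappa$ intervals $[\theta_{i+1},\theta_i)$ contains no singular value. It is therefore enough to show, for each $i<\kappa$, that the following event has probability at most $31P^{-3}$:

$$\begin{gathered}\|h(x_T)-b_T\|<\mu,\ \text{ and } J(x_T)\text{ has a singular value below }\theta_{i+1}\\ \text{but none in }[\theta_{i+1},\theta_i).\end{gathered}\tag{6.4}$$

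Set $\rho=P^{-33-64i}$, so that $\theta_i=P^{32}\rho$ and $\theta_{i+1}=P^{-32}\rho$. The number $D=N\rho^2$ is a power of two between $1$ and $N/4$. Let $s=D\lfloor T/D\rfloor$. By Lemma 6.1 and Markov's inequality, the bounds

$$\|x_T-x_{s-1}\|\le P^8\rho,\qquad\|\xi_s\|\le P^2 \tag{6.5}$$

hold except with probability $30P^{-3}$.

Fix $T$, $v_0$, $b_0$, all the $\zeta_k$, and all the $\xi_k$ with $k\ne s$. Then $x_{s-1}$ is fixed, $x_T$ is a function of $\xi_s$, and

$$b_T=\bar b+\alpha\sigma\xi_s,\qquad\alpha=\varphi_s\prod_{s<k\le T}\sqrt{1-\varphi_k^2},$$

with $\bar b$ fixed. Since $D$ divides $s$ and $T-s<D$, we have $\varphi_s\ge\rho^2$ and

$$\sum_{s<k\le T}\varphi_k^2\le\sum_{2^j<D}\frac{D}{2^{j+1}}\,4^j\tau^2\le\frac12.$$

Thus $\alpha\ge\rho^2/2$.

Let $S$ be the set of values of $\xi_s$ for which (6.4) and (6.5) both hold. We show that $S$ lies in a thin slab. If $S$ is not empty, fix $\xi''\in S$. Let $x''$ be the corresponding value of $x_T$, and choose a unit vector $w$ with $\|J(x'')^Tw\|\le\theta_{i+1}$.

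Let $\xi'\in S$ be arbitrary, with corresponding point $x'$. Lemma 6.2 applies with $\theta_-=\theta_{i+1}$ and $\theta_+=\theta_i$. By (6.4) and (6.5),

$$a\le2P^8\rho,\qquad\beta\le3P^{-23},\qquad\|\Delta-\alpha\sigma(\xi'-\xi'')\|\le2\mu.$$

Substitution in (6.3) gives

$$2\alpha\sigma|w^T(\xi'-\xi'')|\le2\beta\alpha\sigma P^2+6\mu+\rho^2\big(4P^{-24}+12P^{-6}+8P^{25}\rho\big).$$

We have $\rho\le P^{-33}$, $\mu\le P^{-6}\rho^2$ and $2\alpha\sigma\ge\rho^2/P$. Therefore

$$|w^T(\xi'-\xi'')|\le3P^{-21}+20P^{-5}\le P^{-4}.$$

So $S$ lies in a slab of width $2P^{-4}$, and its standard Gaussian measure is at most $P^{-4}$. We integrate over the fixed variables and add the probability that (6.5) fails. This bounds the probability of (6.4) by $31P^{-3}$. □

**THEOREM 6.1.** *Assume H.1–4. Then $\Phi(x_T)\le\Phi(0)$. With probability at least $1-\varepsilon$, either $\|x_T\|>1/2$ or $x_T$ is certified.*

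*Proof.* The inequality follows from STEP 2. Suppose that $\|x_T\|\le1/2$ and $x_T$ is not certified. Then $x_T$ produces a trial point or is in Case III. By Proposition 5.1 and Lemma 6.3, this has probability at most $83P^{-2}\le\varepsilon$. □

## 7. Local convergence

We now show that the fast rate begins at any certified point.

**LEMMA 7.1.** *Let $x$ be certified, and set $\omega=\mu/2$.*

*In Case I, Newton's method for $\nabla\Phi=0$, started at $x$, converges to an $\omega$-infeasible minimizer.*

*In Case II, the SQP method with exact Hessians and full steps, started at $(x,\lambda)$, converges to an $\omega$-solution and its multiplier.*

*In both cases the initial error is less than one, and (2.2) holds with $\beta K\le M^{14}$.*

*Proof.* In Case I we have $\|\nabla\Phi(x)\|\le M^{-14}$ and $\nabla^2\Phi(x)\succ\gamma I$. By the proof of Lemma 5.1, $\nabla^2\Phi$ is $\Lambda$-Lipschitz within distance $\mu/(2P)$ of $x$. Lemma 2.1 applies with $\beta=P^8$ and $K=\Lambda$, because

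$$P^{16}\Lambda M^{-14}\le\tfrac18,\qquad 2P^8M^{-14}\le\frac{\mu}{2P}.$$

On the ball given by that lemma, $\|h-b\|\ge\mu/2$ and $\nabla^2\Phi$ changes by at most $2P^8/M\le\gamma/2$. Hence the limit is an $\omega$-infeasible minimizer.

In Case II let $\Psi(x,\lambda)=(\nabla_xl(x,\lambda),\,h(x)-b)$. At the starting point $\|\Psi\|\le2\mu$. To bound $\Psi'^{-1}$, consider the system

$$Hd+J^T\nu=p,\qquad Jd=c,\qquad\text{where }\|p\|\le1,\ \|c\|\le1.$$

Write $d=J^+c+y$ with $y\in\ker J$. Then $\gamma\|y\|^2\le y^THy=y^T(p-HJ^+c)$. Since $\|H\|\le2P^2$, we obtain

$$\|d\|\le\frac{4P^{10}}\theta,\qquad\|\nu\|\le\frac{1+2P^2\|d\|}{\theta}\le\frac{9P^{12}}{\theta^2}.$$

Thus $\Psi'$ is invertible at $(x,\lambda)$, and its inverse has norm at most $M^2$. By H.1, $\Psi'$ is $M$-Lipschitz within distance $1/2$ of $(x,\lambda)$. Since $2M^5\mu\le1/8$, Lemma 2.1 applies with $\beta=M^2$ and $K=M$. The iterates stay within $4M^{-4}$ of $(x,\lambda)$.

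On this ball the multiplier has norm less than $r+1$. The matrices $J$ and $H$ change by at most $4M^{-3}$, so the singular values of $J$ remain at least $\theta/2$. A unit vector in the null space of the new Jacobian lies within $4M^{-3}/\theta\le4M^{-2}$ of $\ker J(x)$. Hence the reduced Hessian remains at least $\gamma/2$.

Each SQP subproblem therefore has a unique solution, which is the Newton step for $\Psi$, and the limit is an $\omega$-solution. □

We say that the algorithm *succeeds with margin $\omega$* if $x_T$ is certified and the conclusion of Lemma 7.1 holds with this $\omega$. Let $\mathcal L$ be the event

$$\{x\in\mathcal B:\ \Phi(x)\le\Phi(0)\}\subset\{x:\ \|x\|\le\tfrac12\}. \tag{7.1}$$

It takes the place of the customary hypothesis that the iterates are bounded. For example, suppose that the unperturbed penalty function on $\frac12\le\|x\|\le1$ exceeds its value at $0$. Then (7.1) holds for all sufficiently small perturbations.

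**THEOREM 7.1.** *Assume H.1–4. The algorithm performs $P^{O(\kappa+1)}$ operations. The probability that $\mathcal L$ holds and the algorithm does not succeed with margin $\frac12P^{-384(\kappa+1)}$ is at most $\varepsilon$.*

*Proof.* On $\mathcal L$, the inequality $\Phi(x_T)\le\Phi(0)$ gives $\|x_T\|\le1/2$. Apply Theorem 6.1 and Lemma 7.1. The operation count is that of Section 3.3. □

**REMARK 7.1.** With $\kappa=m$, Theorem 7.1 needs no rank hypothesis and no perturbation $B$. It is then polynomial for each fixed number of constraints.

**REMARK 7.2.** The randomness of $b$ is needed only in Lemma 6.3. Suppose that $m=0$, or that all singular values of $J(x)$ are at least $1/P$ wherever $\|h(x)\|\le1/P$. If we keep $b_k=0$ for all $k$, then Case III cannot occur and the other proofs are unchanged. So Theorem 7.1 holds with $\kappa=0$ when only the objective is perturbed.

We can now remove H.4.

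**THEOREM 7.2.** *Let $f$ and $h$ satisfy H.1, with $m\le n$. Let the entries of $v$, $B$ and $b$ in (1.1) be independent $N(0,\sigma^2)$ variables, and define $\Phi$ and $\mathcal L$ for this problem. Let $\kappa$ be given by (4.1), and set*

$$R=\Big(\frac{2nLr}{\sigma\varepsilon}\Big)^{C(\kappa+1)},$$

*where $C$ is a sufficiently large absolute constant. For the value of $P$ given in the proof, the algorithm performs at most $R$ operations. The probability that $\mathcal L$ holds and the algorithm does not succeed with margin $1/R$ is at most $\varepsilon$.*

*We have $\kappa\le2/c$ if $m\le(1-c)n$, and $\kappa\le\sqrt{2n}$ in all cases.*

*Proof.* Since $\mathbb E\|B\|^2\le n^2$, we have $\|B\|\le2n/\sqrt\varepsilon$ except with probability $\varepsilon/4$. The conclusion of Lemma 4.1 holds except with probability $\varepsilon/4$. Fix a matrix $B$ with both properties. Let $P$ be the least power of two that is at least

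$$\max\Big\{P_0,\ L+\frac{2n}{\sqrt\varepsilon},\ r,\ \frac{96Ln^2}{\varepsilon\sigma^2}\Big\}.$$

Then $f$ and $x\mapsto h(x)+Bx$ satisfy H.1–4, with $L+2n/\sqrt\varepsilon$ in place of $L$ and $\varepsilon/2$ in place of $\varepsilon$. Theorem 7.1 bounds the conditional failure probability by $\varepsilon/2$. The number $P$ is at most a fixed power of $2nLr/(\sigma\varepsilon)$, which gives the cost and the margin. The bounds on $\kappa$ follow from Lemma 4.1. □

## 8. Concluding Remarks

Under H.1, the level set condition (7.1), and a small Gaussian perturbation of the affine terms, regularity and second order sufficiency need not be assumed. With high probability the algorithm finds a solution at which they hold with explicit margins, or a nondegenerate infeasible minimizer of the penalty function. The penalty parameter is never increased. By (2.1), the infeasible alternative cannot occur if

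$$\|\nabla h(x)(h(x)-b)\|\ge\eta_*\|h(x)-b\|\quad\text{on }\mathcal B$$

and $r\eta_*>L+\|v\|$. This is a global form of the inequality that [10, Lemma 2.4] derives from consistency of the linearized constraints and constant rank.

The result concerns the perturbed problem and exact real arithmetic. We have not tried to reduce the exponents. They are far too large for computation, and we report no numerical tests.

When both $m$ and $n/(n-m)$ are unbounded, our bound is not polynomial. The reason is that Lemma 6.3 uses one range of scales for each possible loss of rank. Whether a polynomial bound holds for all $m\le n$ remains open.

## REFERENCES

[1] A.A. AHMADI AND J. ZHANG, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[2] R. BEIER AND B. VÖCKING, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

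[3] C. BELTRÁN AND L.M. PARDO, *Fast linear homotopy to find approximate zeros of polynomial systems*, Found. Comput. Math., 11 (2011), pp. 95–129.

[4] P. BÜRGISSER AND F. CUCKER, *On a problem posed by Steve Smale*, Ann. of Math., 174 (2011), pp. 1785–1836.

[5] C. CARTIS, N.I.M. GOULD, AND PH.L. TOINT, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia, 2022.

[6] D. CIFUENTES AND A. MOITRA, *Polynomial time guarantees for the Burer-Monteiro method*, in Advances in Neural Information Processing Systems 35, 2022.

[7] L. DEVROYE, G. LUGOSI, AND G. NEU, *Prediction by random-walk perturbation*, in Proceedings of the 26th Conference on Learning Theory, 2013.

[8] N. DIMOU AND M.J. O'NEILL, *A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization*, arXiv:2604.02747, 2026.

[9] M. EL-ALEM, *A global convergence theory for Dennis, El-Alem, and Maciel's class of trust-region algorithms for constrained optimization without assuming regularity*, SIAM J. Optim., 9 (1999), pp. 965–990.

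[10] M. EL HALLABI, *An exact penalty algorithm for nonlinear equality constrained optimization problems*, manuscript, Institut National des Postes et Télécommunications, Rabat.

[11] J. FEARNLEY, P.W. GOLDBERG, A. HOLLENDER, AND R. SAVANI, *The complexity of gradient descent: CLS = PPAD ∩ PLS*, J. ACM, 70 (2023), Article 7.

[12] S.-P. HAN AND O.L. MANGASARIAN, *Exact penalty functions in nonlinear programming*, Math. Program., 17 (1979), pp. 251–269.

[13] N.T.V. HANG AND E. SARABI, *Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems*, arXiv:2610.13741, 2026.

[14] A. MONTANARI AND E. SUBAG, *On Smale's 17th problem over the reals*, arXiv:2405.01735, 2024.

[15] E.O. OMOJOKUN, *Trust-region strategies for optimization with nonlinear equality and inequality constraints*, Ph.D. thesis, University of Colorado, Boulder, 1989.

[16] J.M. ORTEGA AND W.C. RHEINBOLDT, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

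[17] D.A. SPIELMAN AND S.-H. TENG, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[18] J.E. SPINGARN AND R.T. ROCKAFELLAR, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[19] S.J. WRIGHT, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Comput. Optim. Appl., 11 (1998), pp. 253–275.

[20] Y. YOMDIN, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.

[21] N. YUDIN AND A. GASNIKOV, *Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.
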